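# Agnostic Sequential Assignment: $n$ Nested Acceptance Rules for Almost the Sample Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker may accept at most $n$ jobs from a stream with values in $[0,1]$, and must learn how to do so from $M$ independent realisations. Within a realisation, times, features and values may be arbitrarily dependent. We study *nested* policies, in which each worker has its own acceptance rule from a class $\mathcal H$ of VC dimension $d$ and later workers are more selective.

We prove that $\widetilde O(d/\epsilon^2)$ realisations suffice to come within $\epsilon$ per worker of the best nested policy. The dependence on $n$ and on the mean number of jobs is only polylogarithmic. This is optimal up to logarithms for every class with $d\ge2$, whereas $\Omega(nd/\epsilon^2)$ realisations are needed without nesting. The upper bound covers every Lipschitz utility of the reward. For finite $\mathcal H$ and full feedback, the same method gives regret $\widetilde O(n\sqrt{M\log|\mathcal H|})$ against adversarial realisations. For i.i.d. continuous values in $[0,1]$ and an arbitrary arrival process, $\widetilde O(\epsilon^{-3})$ realisations suffice to compete with all ordered, nonincreasing critical curves.

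## 1 Introduction

A fraud team that can inspect $n$ transactions a day must decide in real time which ones deserve attention. A sensible team becomes more selective as its capacity runs down. Albright [1974] proved that, for Poisson arrivals with i.i.d. values, the optimal policy consists of $n$ ordered *critical curves*, one per worker. Dervovic et al. [2021] introduced the NPSA algorithm, which estimates this model from $M$ past days, and showed that it is consistent. They left adversarial arrivals and other risk attitudes to future work.

Their guarantee depends on the model. In practice alerts come in bursts, the morning carries information about the afternoon, and the classifier that scores transactions must be learned too. A model-free alternative is to replay the past days and keep the policy that earns the most. The obstacle is overfitting. A policy contains $n$ separately chosen rules, and each decision changes which rule is applied afterwards. Standard counting arguments therefore ask for $n$ times as many days as one rule would need.

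We show that the ordering of the rules reduces this factor of $n$ to a polylogarithm. For values in $[0,1]$, our results are as follows.

*i.* Maximising the replayed reward over nested policies needs $\widetilde O(d/\epsilon^2)$ independent realisations, under arbitrary dependence within a realisation and for any 1-Lipschitz utility (Theorem 3).

*ii.* For every class with $d\geq 2$ this is optimal up to logarithms, and the factor $n$ is unavoidable without nesting (Theorem 4).

*iii.* For finite classes, the corresponding regret bound holds when an adversary chooses the realisations and reveals each one afterwards (Theorem 2).

*iv.* Under a regularity condition on the values, the infinite-dimensional family of all monotone critical curves can be learned for any arrival process with a finite mean number of jobs (Theorem 5).

We also give approximation schemes for finite classes (Theorem 6). The main tool is an exact decomposition of the reward on a single realisation into terms that depend on few rules in a weighted sense (Theorem 1).

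**Related Work.** Sequential assignment originates with Derman et al. [1972]. Sample-based guarantees such as those of Guo et al. [2021] and Ghuge et al. [2025] assume independent requests. Cetin et al. [2025] allow general correlations, but need a simulator of conditional futures.

The closest result is that of Jin et al. [2024]. For *one* item and correlated buyers, they show that prices with $L$ prescribed pieces have sample complexity $\widetilde\Theta(L/\epsilon^2)$. The underlying pseudo-dimension method [Balcan et al., 2021] gives a bound linear in $n$ when there are $n$ workers, and we know of no better earlier bound in this setting. Guan and Mišić [2022] bound the Rademacher complexity of single-stopping policies.

Xie et al. [2024] showed that a policy with many parameters can generalise as well as a policy with one: the error of time-varying base-stock levels does not grow with the horizon. Their parameters are scalar and their costs are Lipschitz in them. Our rules are arbitrary classifiers and the reward is discontinuous. The logarithmic dependence on the number of jobs arises as in multiple-instance learning [Sabato and Tishby, 2012].

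## 2 Problem Setup

A *realisation* is a finite sequence $\omega=((z_1,x_1),\dots,(z_N,x_N))$. The decision-maker sees $z_j$ when job $j$ arrives, and gains $x_j\in[0,1]$ by accepting it at once. The observation may include the arrival time, features and the history of arrivals. It may or may not reveal $x_j$. A realisation does not react to the decisions made during it, and training data record the values of all jobs.

A *rule* is a set of observations. A class $\mathcal H$ of rules has *dimension* $d$ if it cuts at most $(m+1)^d$ subsets out of any $m$ observations. By Sauer's lemma, VC dimension $d$ implies this.

**Definition 1 (Nested policy).** After $k-1<n$ acceptances, the policy $h=(h_1,\dots,h_n)\in\mathcal H^n$ accepts the next job whose observation lies in $h_k$. Its total reward is $R_\omega(h)$. The policy is *nested* if $h_1\supseteq\dots\supseteq h_n$. We write $\mathcal N$ for the set of nested policies.

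Critical curves $y_n\le\dots\le y_1$ give the nested policy $h_k=\{(t,x):x>y_{n+1-k}(t)\}$. Nesting is also natural beyond the Poisson model. In finite-horizon multiple stopping, the marginal value of a right decreases with the number of rights [Meinshausen and Hambly, 2004], so some optimal policy is nested if arbitrary history-dependent rules are allowed.

The learner receives $M$ independent realisations from an unknown law with $\Lambda:=\mathbb E N<\infty$, and competes with the best policy in $\mathcal N$. We put $K=\max\{1,\lceil\log_2n\rceil\}$ and $[n]=\{1,\dots,n\}$, and assume the usual measurability of suprema. The notation $\widetilde O$ hides polylogarithmic factors in all parameters, including $n$ and $\Lambda$.

Fitting a Poisson model can fail badly under dependence, as an example with unbounded values shows. Let values be exponential with mean one. Let a day be empty with probability $1-\eta$, and otherwise Poisson with mean $\Lambda/\eta$. The curves that NPSA targets never exceed $\ln(1+\Lambda)$, so they earn at most $n(1+\ln(1+\Lambda))$ in expectation on a busy day. For small $\eta$, the constant threshold $\ln(\Lambda/(\eta n))$ earns at least $\frac n2\ln(\Lambda/(\eta n))$. The ratio tends to zero with $\eta$.

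## 3 Learning Nested Policies

Complete proofs are in the Supplementary Material. In Sections 3.1 and 3.2 we fix a realisation and a nested policy, and allow values in $[-1,1]$. We also take $n=2^K$ there, by appending workers with empty rules. This at most doubles $n$.

### 3.1 A Scalar Description of the Reward

Append infinitely many dummy jobs of value zero to the realisation. For $k\le n$, let $A_k$ consist of the jobs with $z_j\in h_k$ and all dummy jobs, in order of arrival. Put $A_{n+1}=\emptyset$.

For an interval of workers $J=\{a,\dots,b\}$ and an integer $r\ge0$, consider the first $r$ jobs of $A_a$. Let $\psi_J(r)$ be the number of them that lie in $A_{b+1}$, and let $g_J(r)$ be the total value of the others. These two functions depend only on rules $a$ and $b+1$. We write $\psi_k,g_k$ when $J=\{k\}$.

**Definition 2 (Runs and credits).** The *run of $J$ from $r$* is given by $r_a=r$ and
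$$r_{k+1}=\psi_k(r_k+1),\qquad c_k=g_k(r_k+1)\qquad(k\in J).$$
We call $c_k$ the *credit* of worker $k$, and $\Phi_J(r):=r_{b+1}$ the *exit state*.

A run describes the workers in $J$ starting just after the $r$th job of $A_a$. Each accepted job is credited to the most selective worker who would have taken it.

**Lemma 1.** *(a) The run of $J$ from $r$ satisfies $|\sum_{k\in J}c_k-g_J(r)|\le|J|$. The run of $[n]$ from $0$ satisfies $\sum_kc_k=R_\omega(h)$ and $\sum_k|c_k|\le n$.*

*(b) The runs of $J$ from $r$ and from $r'$ satisfy $\sum_{k\in J}|c_k-c'_k|\le|r-r'|$.*

### 3.2 Approximating Credits from Few Rules

Let $|J|$ and $q\ge1$ be powers of two. Cut $J$ into consecutive pieces $J_1,\dots,J_s$ of length $\delta=\max\{1,|J|/q\}$, and define
$$\Phi^q_J(r)=\psi_{J_s}\big(\delta+\cdots\psi_{J_2}(\delta+\psi_{J_1}(\delta+r))\cdots\big).$$
The errors made on the separate pieces do not add up.

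**Lemma 2.** *We have $0\le\Phi_J(r)-\Phi_J^q(r)\le|J|/q$, and $\Phi^q_J=\Phi_J$ if $q\ge|J|$.*

The *dyadic intervals* are those obtained by halving $[n]$ repeatedly. Write $I^-$ and $I^+$ for the first and second halves of $I$. Define approximate entry states and credits by
$$r^q_{[n]}=0,\qquad r^q_{I^-}=r^q_I,\qquad r^q_{I^+}=\Phi^q_{I^-}(r^q_I),\qquad c^q_k=g_k(r^q_{\{k\}}+1).$$

For $|I|\ge2$, let the *grid* $G_q(I)$ consist of the first index of each piece of $I^-$ and the first index of $I^+$. Let $S_{q,I}$ be the union of $G_q(P)$ over all dyadic $P\supseteq I$. Then
$$|S_{q,I}|\le K(q+1)\le2Kq.\tag{1}$$
The rules indexed by $S_{q,I}$ determine $r^q_I$, $r^q_{I^-}$ and $r^q_{I^+}$. The set $S_{q,I}$ also contains the first index of each of these three intervals and the index just after each, unless that index is $n+1$.

**Lemma 3.** *If $c^I_k$ are the credits of the exact run of a dyadic interval $I$ from $r^q_I$, then*
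$$\sum_{k\in I}|c^q_k-c^I_k|\le\frac{|I|\log_2|I|}{2q}.$$

### 3.3 Decomposition of the Reward

Write $h_S=(h_k)_{k\in S}$.

**Theorem 1 (Decomposition).** *For every $n$ there are finitely many sets $S_\alpha\subseteq[n]$ and weights $w_\alpha>0$, depending only on $n$, with*
$$\sum_\alpha w_\alpha|S_\alpha|\le W:=4K^3n$$
*and the following property. For every realisation $\omega$ with values in $[-1,1]$ there are functions $f_\alpha$ such that, for all nested $h$,*
$$R_\omega(h)=\sum_\alpha f_\alpha(h_{S_\alpha}),\qquad\sum_\alpha\frac{f_\alpha(h_{S_\alpha})^2}{w_\alpha}\le V:=96K^3n.$$

*Proof Sketch.* Telescope over $q$. Passing from $q/2$ to $q$ changes the credits by $O(Kn/q)$ in total. Soft thresholding redistributes this change over dyadic intervals so that $I$ carries $O(|I|)$. We give that term the weight $|I|/q$. ∎

### 3.4 Algorithm and Performance Bounds

For a distribution $p$ on a finite set $\mathcal N$, let $p^\alpha$ be the law of $h_{S_\alpha}$. Let $\Psi(p)=\sum_\alpha w_\alpha\operatorname{Ent}(p^\alpha)$, where $\operatorname{Ent}$ is Shannon entropy in nats.

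> **Algorithm 1: Nested replay.**
>
> *Batch form.* Given a utility $u$, return $\widehat h\in\mathcal N$ maximising $\widehat U(h):=\frac1M\sum_m u(R_{\omega_m}(h))$.
>
> *Online form.* Set $\beta=\sqrt{MV/(W\ln|\mathcal H|)}$. On day $m$, draw a policy from a distribution $p_m$ on $\mathcal N$ maximising $\sum_{i<m}\mathbb E_{p}R_{\omega_i}+\beta\Psi(p)$.

The online form is follow-the-regularised-leader [Shalev-Shwartz, 2012], with the regulariser supplied by Theorem 1.

**Theorem 2 (Adversarial realisations).** *Let $2\le|\mathcal H|<\infty$. For every sequence $\omega_1,\dots,\omega_M$ with values in $[-1,1]$,*
$$\max_{h\in\mathcal N}\sum_mR_{\omega_m}(h)-\sum_m\mathbb E_{p_m}R_{\omega_m}\le40K^3n\sqrt{M\ln|\mathcal H|}.$$

*Proof Sketch.* The bound $W$ controls the range of $\Psi$, and the bound $V$ controls the effect of one more day. ∎

**Theorem 3 (Independent realisations).** *Let $\mathcal H$ have dimension $d$, let $u:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put $U(h)=\mathbb E\,u(R_\omega(h))$. Then*
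$$\sup_{h\in\mathcal N}U(h)-\mathbb E\,U(\widehat h)\le\mathbb E\sup_{h\in\mathcal N}\big(\widehat U(h)-U(h)\big)\le80K^3n\sqrt{\frac{d\ln(1+M\Lambda)}M}.$$

*Proof Sketch.* Apply Theorem 2 to realisations with random signs. The link between regularisation and Rademacher complexity is standard [Kakade et al., 2008]. ∎

The utility need not be concave or convex, so both risk-averse and risk-seeking decision-makers are covered. The next result concerns $u(R)=R$.

**Theorem 4 (Lower bounds).** *Let $\mathcal H$ have VC dimension at least $d\ge2$. Fix any learner, which may output any randomised online policy. For each statement below, there is a law on realisations of at most $3n$ jobs for which it holds.*

*(i) The learner's expected reward is below that of the best nested policy by at least $\frac n{36}\min\{1,\sqrt{(d-1)/M}\}$.*

*(ii) For $n\ge2$, it is below that of the best policy in $\mathcal H^n$ by at least $\frac n{72}\min\{1,\sqrt{(d-1)\lfloor n/2\rfloor/M}\}$.*

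*Moreover, every online learner has worst-case expected regret at least $\frac n{36}\min\{M,\sqrt{(d-1)M}\}$ against $\mathcal N$.*

*Proof Sketch.* Use Assouad's method. Without nesting, one selective worker can block all later workers, which amplifies any single earlier decision. ∎

Taking $\mathcal H$ to be all subsets of $d$ points shows that Theorem 2 is tight in the worst case, up to a factor $O(K^3)$.

## 4 Critical Curves and Computation

**Non-parametric curves.** Let $z_j=(t_j,x_j)$, with arrival times in $[0,T]$. Let $\mathcal H_L$ consist of the rules $\{x>y(t)\}$ where $y:[0,T]\to[0,\infty]$ is nonincreasing and takes at most $L$ finite values.

Call the job process *$\kappa$-regular* if there is an atomless law $F$ on $[0,1]$ with the following property. Given the earlier jobs and $t_j$, the value $x_j$ has a density with respect to $F$ that lies in $[1/\kappa,\kappa]$. Atomless i.i.d. values attached to an independent, arbitrary arrival process have $\kappa=1$.

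**Theorem 5.** *Suppose the process is $\kappa$-regular and $\epsilon\in(0,1]$. Put $L=1+\lceil2\kappa^2\epsilon^{-1}\ln(e+\kappa\Lambda/\epsilon)\rceil$. With $M=\widetilde O(\kappa^2/\epsilon^3)$ realisations, batch nested replay on $\mathcal H_L$ with $u(R)=R$ has expected reward at most $3\epsilon n$ below that of any system of nonincreasing curves $0\le y_n\le\dots\le y_1$.*

The learner does not need to know $F$. In the model of Dervovic et al. with values in $[0,1]$, this benchmark is the optimal online policy. Some regularity is necessary: without it, $\mathcal H_L$ has sample complexity $\widetilde\Theta(L/\epsilon^2)$, so no uniform guarantee holds for all monotone curves (Section A.8).

**Computation.** Exhaustive search over $\mathcal N$ can be avoided.

**Theorem 6.** *Let $2\le|\mathcal H|<\infty$ and $\epsilon\in(0,1]$, and suppose membership and inclusion tests for rules take unit time. Running times below omit factors polynomial in $n$ and the data size.*

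*(i) A nested policy whose average training reward is within $\epsilon n$ of the maximum can be found in time $|\mathcal H|^{O(K^2/\epsilon)}$.*

*(ii) Suppose values are visible on arrival and $M\ge\epsilon^{-4}\ln|\mathcal H|$. In time $|\mathcal H|^{O(1/\epsilon^2)}$ one can find an online policy, possibly outside $\mathcal N$, whose expected reward is at most $4\epsilon n$ below that of the best nested policy.*

Part (ii) removes $n$ and $\Lambda$ from the sample size entirely, at the cost of a higher power of $1/\epsilon$. It uses a backlog-dependent threshold, in the spirit of Neely [2010].

## 5 Conclusion

For bounded values, we have determined the sample complexity of nested sequential assignment under arbitrary dependence, up to logarithms. It matches that of a single acceptance rule, and it is larger by a factor of $n$, again up to logarithms, without nesting.

The improvement over counting arguments is asymptotic, since the factor $K^3$ is large for moderate $n$. We do not know whether this factor can be removed, or whether the exponent 3 in Theorem 5 is optimal. We also give no polynomial-time implementation of the online algorithm.

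# Supplementary Material

## A Technical Proofs

### A.1 Proof of Lemma 1

(a) Start the workers of $J$ just after the $r$th job of $A_a$, or at the beginning if $r=0$. By induction, exactly $r_k$ jobs of $A_k$ have passed when worker $k$ becomes active. This worker therefore takes the $(r_k+1)$th job of $A_k$, which we call $\tau_k$. Thus $c_k$ is the total value of the jobs of $A_k\setminus A_{k+1}$ up to and including $\tau_k$.

Summed over $k\in J$, the jobs that precede the start contribute $g_J(r)$. Now consider a later job of $A_k\setminus A_{k+1}$. By nesting, all workers up to $k$ would take it and no later worker would. It is therefore accepted exactly when it arrives no later than $\tau_k$.

Hence $\sum_kc_k-g_J(r)$ is the total value of the accepted jobs outside $A_{b+1}$, each counted once. There are at most $|J|$ such jobs. For $J=[n]$ and $r=0$, the credits partition all $n$ accepted jobs, including dummies, which gives the remaining claims.

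(b) Lengthening a prefix of $A_k$ by one job either raises $\psi_k$ by one and leaves $g_k$ unchanged, or leaves $\psi_k$ unchanged and changes $g_k$ by at most one. So
$$|c_k-c'_k|+|r_{k+1}-r'_{k+1}|\le|r_k-r'_k|.$$
Summing over $k\in J$ proves the claim. ∎

### A.2 Proof of Lemma 2

Each $\psi_J$ is nondecreasing and satisfies $\psi_J(r+t)\le\psi_J(r)+t$ for $t\ge0$. If $J'$ immediately follows $J$, then nesting gives $\psi_{J\cup J'}=\psi_{J'}\circ\psi_J$.

We first show that every interval $J$ satisfies
$$\psi_J(r+|J|)\le\Phi_J(r)\le\psi_J(r)+|J|.\tag{2}$$
This is clear for $|J|=1$. Otherwise write $J=\{a\}\cup J'$, so that $\Phi_J(r)=\Phi_{J'}(\psi_a(r+1))$. By induction,
$$\Phi_J(r)\ge\psi_{J'}\big(\psi_a(r+1)+|J'|\big)\ge\psi_{J'}\big(\psi_a(r+|J|)\big)=\psi_J(r+|J|)$$
and
$$\Phi_J(r)\le\psi_J(r+1)+|J'|\le\psi_J(r)+|J|.$$

Now apply (2) to each factor of $\Phi_J=\Phi_{J_s}\circ\dots\circ\Phi_{J_1}$. By monotonicity, the lower bounds give $\Phi_J\ge\Phi^q_J$. The upper bounds give
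$$\Phi_J(r)\le\delta+\psi_{J_s}\big(\delta+\cdots\psi_{J_2}(\delta+\psi_{J_1}(r))\cdots\big)\le\delta+\Phi^q_J(r),$$
because $\psi_{J_1}(r)\le\psi_{J_1}(\delta+r)$. If $q<|J|$, then $\delta=|J|/q$. Otherwise $\delta=1$, and $\Phi^q_J=\Phi_J$ by definition. ∎

### A.3 Proof of Lemma 3

Call the left-hand side $E(I)$. It vanishes when $|I|=1$.

On $I^-$, the exact run of $I$ is the exact run of $I^-$ from $r^q_{I^-}$. On $I^+$, it is the exact run from $\Phi_{I^-}(r^q_I)$. By Lemma 2, this state is within $|I|/(2q)$ of $r^q_{I^+}$. Lemma 1(b) then gives
$$E(I)\le E(I^-)+E(I^+)+\frac{|I|}{2q},$$
and the claim follows by induction. ∎

### A.4 Proof of Theorem 1

We prove the theorem for $n=2^K$ with $W=2K^3n$ and $V=48K^3n$. Padding at most doubles $n$, and the padded rules are constants that can be dropped from the index sets. This gives the stated bounds.

*Step 1: telescoping over resolutions.* Let $Q$ be the set of powers of two $q\ge1$ with $K/2\le q\le n/2$. Then $n/2\in Q$ and $|Q|\le K$, and the least element $q_0$ satisfies $q_0\le K$. Define
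$$\Delta^{q_0}_k=c^{q_0}_k,\qquad\Delta^q_k=c^q_k-c^{q/2}_k\quad(q>q_0).$$
At $q=n/2$ the credits are exact by Lemma 2. Hence $R_\omega(h)=\sum_{q\in Q}\sum_k\Delta^q_k$. We also have
$$\sum_k|\Delta^q_k|\le\frac{3Kn}{2q}.\tag{3}$$
For $q>q_0$, this follows from Lemma 3 with $I=[n]$, applied at $q$ and at $q/2$. For $q=q_0$, Lemmas 1(a) and 3 bound the sum by $n+Kn/(2q_0)$, and $n\le Kn/q_0$.

*Step 2: estimating block sums.* Fix $q\in Q$. For dyadic $I$, put
$$s_I=\sum_{k\in I}\Delta^q_k,\qquad m_I=\sum_{k\in I}|\Delta^q_k|,\qquad\widehat s_I=g_I(r^q_I)-g_I(r^{q/2}_I),$$
where the last term is omitted if $q=q_0$. For each $q'\in Q$, Lemmas 1(a) and 3 give
$$\Big|\sum_{k\in I}c^{q'}_k-g_I(r^{q'}_I)\Big|\le|I|+\frac{K|I|}{2q'}\le2|I|.$$
Therefore $|\widehat s_I-s_I|\le4|I|$.

Define $\widetilde s_I=s_I$ for $|I|=1$, and
$$\widetilde s_I=\operatorname{sign}(\widehat s_I)\,\big(|\widehat s_I|-4|I|\big)_+\qquad\text{for }|I|\ge2.$$
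Then $\widetilde s_I$ lies between $0$ and $s_I$, and it is within $8|I|$ of $s_I$. Consequently
$$|\widetilde s_I-s_I|\le\min\{8|I|,m_I\}.\tag{4}$$

*Step 3: telescoping over intervals.* For $|I|\ge2$, define
$$f_{q,I}=\widetilde s_{I^-}+\widetilde s_{I^+}-\widetilde s_I,\qquad w_{q,I}=|I|/q.$$
The entry state of $[n]$ is zero, so $\widetilde s_{[n]}=0$. Hence $\sum_If_{q,I}=\sum_k\Delta^q_k$, and $R_\omega(h)=\sum_{q,I}f_{q,I}$.

The term $f_{q,I}$ is computed from the functions $g$ of $I,I^-,I^+$ and from their entry states at resolution $q$ and, if $q>q_0$, at resolution $q/2$. We have $G_{q/2}(P)\subseteq G_q(P)$ for every $P$. By the remarks after (1), $f_{q,I}$ therefore depends only on the rules indexed by $S_{q,I}$.

*Step 4: the two bounds.* Since $s_I=s_{I^-}+s_{I^+}$, inequality (4) gives $|f_{q,I}|\le\min\{16|I|,2m_I\}$. Thus $f_{q,I}^2/|I|\le32m_I$. The dyadic intervals with $|I|\ge2$ form $K$ partitions of $[n]$. By (3) and (1) respectively,
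$$\sum_{q,I}\frac{f_{q,I}^2}{w_{q,I}}\le\sum_{q\in Q}q\cdot32K\cdot\frac{3Kn}{2q}\le48K^3n,$$
$$\sum_{q,I}w_{q,I}|S_{q,I}|\le\sum_{q\in Q}\frac{Kn}q\cdot2Kq\le2K^3n.\qquad∎$$

### A.5 Proof of Theorem 2

For distributions $p,p'$ on $\mathcal N$, define
$$D(p,p')=\sum_\alpha w_\alpha\sum_\theta\frac{(p^\alpha(\theta)-p'^\alpha(\theta))^2}{p^\alpha(\theta)+p'^\alpha(\theta)},$$
where $\theta$ ranges over the values of $h_{S_\alpha}$ and $0/0=0$. Theorem 1 and the Cauchy–Schwarz inequality give
$$\mathbb E_pR_\omega-\mathbb E_{p'}R_\omega\le\Big((\mathbb E_p+\mathbb E_{p'})\sum_\alpha\frac{f_\alpha^2}{w_\alpha}\Big)^{1/2}D(p,p')^{1/2}\le\sqrt{2VD(p,p')}.\tag{5}$$

For $|t|\le1$ we have $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$. Applying this at each $\theta$ with $t=(p^\alpha-p'^\alpha)/(p^\alpha+p'^\alpha)$ yields
$$\Psi\Big(\frac{p+p'}2\Big)\ge\frac{\Psi(p)+\Psi(p')}2+\frac{D(p,p')}4.\tag{6}$$

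Let $\Gamma_m$ be the objective that $p_m$ maximises. Since $\Gamma_m(p_m)\ge\Gamma_m((p+p_m)/2)$, inequality (6) gives $\Gamma_m(p)\le\Gamma_m(p_m)-\beta D(p,p_m)/2$. Together with (5), this shows that for every $p$,
$$\Gamma_{m+1}(p)\le\Gamma_m(p_m)+\mathbb E_{p_m}R_{\omega_m}+\sup_{D\ge0}\Big(\sqrt{2VD}-\frac{\beta D}2\Big).$$
The supremum equals $V/\beta$.

We have $\max\Gamma_1\le\beta W\ln|\mathcal H|$, because $\operatorname{Ent}(p^\alpha)\le|S_\alpha|\ln|\mathcal H|$. Point masses show that $\max\Gamma_{M+1}\ge\max_h\sum_mR_{\omega_m}(h)$. Summing over $m$ therefore bounds the regret by
$$\beta W\ln|\mathcal H|+\frac{MV}\beta=2\sqrt{VWM\ln|\mathcal H|}\le40K^3n\sqrt{M\ln|\mathcal H|}.\qquad∎$$

### A.6 Proof of Theorem 3

For any fixed $h\in\mathcal N$, we have $U(h)=\mathbb E\widehat U(h)\le\mathbb E\widehat U(\widehat h)$. This gives the first inequality.

Let $\sigma_m$ be independent uniform signs. Symmetrisation and contraction [Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9] give
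$$\mathbb E\sup_{h\in\mathcal N}\big(\widehat U(h)-U(h)\big)\le\frac2M\,\mathbb E\sup_{h\in\mathcal N}\sum_m\sigma_mR_{\omega_m}(h).$$

Condition on the realisations, and suppose they contain $N_{\rm tot}$ jobs in all. Replace $\mathcal H$ by its traces on these observations. There are at most $(1+N_{\rm tot})^d$ traces, and nested policies have nested traces. If there is only one trace, the conditional expectation is zero.

Otherwise, multiply the values in $\omega_m$ by $\sigma_m$, leave the observations unchanged, and apply Theorem 2. The distribution $p_m$ depends only on the earlier signs, so $\sigma_m\mathbb E_{p_m}R_{\omega_m}$ has mean zero. Hence
$$\mathbb E_\sigma\sup_{h\in\mathcal N}\sum_m\sigma_mR_{\omega_m}(h)\le40K^3n\sqrt{Md\ln(1+N_{\rm tot})}.$$
Jensen's inequality and $\mathbb EN_{\rm tot}=M\Lambda$ complete the proof. ∎

### A.7 Proof of Theorem 4

Let $\mathcal H$ shatter $\zeta_0,\dots,\zeta_{d-1}$. Jobs with observation $\zeta_0$ have value 1. Jobs with observation $\zeta_i$, $i\ge1$, have a fixed value $v_i\in[1/4,3/4]$.

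*The instances.* A day has one of $D$ equally likely types. Each type has an associated index $i\ge1$ and an unknown sign $\sigma$. The day consists of a prefix, then $n$ copies of $\zeta_i$, and then, with probability $p=v_i+\sigma\eta$, a final batch of $n$ copies of $\zeta_0$. Here $\eta=\frac19\min\{1,\sqrt{D/M}\}$.

For (i), put $m=1$. The types are $i\in[d-1]$ and the prefix is empty.

For (ii), put $m=\lfloor n/2\rfloor+1$. The types are $(i,a)\in[d-1]\times[m-1]$. The prefix consists of $a-1$ copies of $\zeta_0$, one copy of $\zeta_i$, and $m-a$ copies of $\zeta_0$.

*The benchmark.* Put $n'=n-m+1$ and $\mu=\max\{v_i,p\}$. We exhibit one policy that earns $m-1+n'\mu$ in expectation on every type. All its rules contain $\zeta_0$.

For (i), all workers use the same rule, which contains $\zeta_i$ exactly when type $i$ has negative sign. This policy is nested.

For (ii), rule $a<m$ contains $\zeta_i$ exactly when type $(i,a)$ has negative sign. Rule $m$ contains none of $\zeta_1,\dots,\zeta_{d-1}$, and later rules contain all of them. On a negative type, the prefix uses $m$ workers and the rest take copies of $\zeta_i$. On a positive type, the prefix uses $m-1$ workers and worker $m$ waits for the final batch. Both cases give the claimed reward.

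*The learner's loss.* Fix a type. Suppose that, before the final batch, the learner has rejected $e$ copies of $\zeta_0$, accepted $b$ copies of $\zeta_i$, and kept $w$ workers free. Then $b+w=n'+e\ge n'$. Its conditional expected loss is at least
$$e(1-\mu)+b(\mu-v_i)+w(\mu-p).$$
This is at least $\eta b$ if $\sigma=+1$, and at least $\eta w$ if $\sigma=-1$. Given the training data and the type, the law of $(b,w)$ does not depend on the signs.

Both possible values of $p$ satisfy $p(1-p)\ge1/9$. Flipping one sign therefore changes the law of the training data by a Kullback–Leibler divergence of at most $(M/D)\cdot9(2\eta)^2\le4/9$. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over this sign, the loss on the type is thus at least
$$\tfrac\eta2\,(\mathbb E_+b+\mathbb E_-w)\ge\eta n'/4.$$
Now average over types and over independent uniform signs. This proves (i), where $n'=n$, and (ii), where $n'\ge n/2$.

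For the online claim, draw the signs once and then draw $M$ independent days as in (i). On each day the learner has seen fewer than $M$ realisations, so its average loss on that day is at least $\eta n/4$. ∎

### A.8 Proof of Theorem 5

*Dimension.* A rule in $\mathcal H_L$ is a union of at most $L$ quadrants $\{t:y(t)\le v\}\times(v,\infty)$. Quadrants have at most $(m+1)^2$ traces on $m$ points, so $\mathcal H_L$ has dimension $2L$. By Theorem 3, $\widetilde O(\kappa^2/\epsilon^3)$ realisations bring the expected loss within this class below $\epsilon n$. It remains to show that restricting to $\mathcal H_L$ costs at most $2\epsilon n$.

*Rounding.* Put $\gamma=\epsilon/\kappa^2$ and $\overline F(v)=F((v,1])$. Choose $0=v_0<\dots<v_{L-1}$ with $\overline F(v_i)=(1+\gamma)^{-i}$, and put $v_L=\infty$. Round each curve up to this grid. Rounding preserves monotonicity and order.

Call a job a *disagreement* if, at the state reached by the rounded policy, the original curve would accept it and the rounded curve would not.

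*Each disagreement costs at most one.* Consider two copies of a nested policy on the same sequence, one of which has used one worker fewer. That copy accepts whatever the other accepts. As soon as it accepts a job alone, the two copies coincide. Its additional reward therefore lies in $[0,1]$, and changing one decision changes the total reward by at most one.

Now consider the hybrid policy that uses the rounded curves on the first $j$ jobs and the original curves afterwards. The hybrids for $j-1$ and $j$ differ only if job $j$ is a disagreement, and their rewards then differ by at most one. On every realisation, the loss from rounding is thus at most the number of disagreements.

*Counting disagreements.* Condition on the past and on the arrival time of a job.

- If the rounded threshold is $v_0$, there is no disagreement.
- If it is $v_i$ with $0<i<L$, the probability of a disagreement is at most $\kappa\gamma\overline F(v_i)$. This is at most $\kappa^2\gamma$ times the probability of acceptance.
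- If it is infinite, the probability is at most $\kappa(1+\gamma)^{1-L}$.

At most $n$ jobs are accepted, and $\ln(1+\gamma)\ge\gamma/2$. The expected number of disagreements is therefore at most
$$\kappa^2\gamma n+\kappa\Lambda(1+\gamma)^{1-L}\le2\epsilon n.\qquad∎$$

*Without regularity.* Theorem 3 gives the upper bound $\widetilde O(L/\epsilon^2)$ for $\mathcal H_L$. For the lower bound, take $\zeta_0=(T,1)$ and $\zeta_i=(t_i,v_i)$, where $t_1<\dots<t_L<T$ and $3/4\ge v_1>\dots>v_L\ge1/4$. A curve in $\mathcal H_L$ can accept $\zeta_0$ and pass just above or just below each $\zeta_i$, in any pattern. The proof of Theorem 4(i) uses nothing more, so $\Omega(L/\epsilon^2)$ realisations are needed for small $\epsilon$.

### A.9 Proof of Theorem 6

(i) Let $q$ be the least power of two with $q\ge2K/\epsilon$. Allowing for padding, Lemmas 1(a) and 3 give $|R_\omega(h)-\sum_kc^q_k|\le\epsilon n/2$ for every nested $h$. It therefore suffices to maximise the training average of $\sum_kc^q_k$.

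If $I$ is the parent of $\{k\}$, both $c^q_k$ and the constraint $h_k\supseteq h_{k+1}$ involve only rules indexed by $S_{q,I}$. We recurse down the dyadic tree. At $I$, enumerate the rules in $G_q(I)$ that are not yet fixed. The two halves of $I$ then share no unfixed rule and can be optimised separately. At a leaf, return the average credit if the nesting constraint holds, and $-\infty$ otherwise. Each of the $O(n)$ nodes is visited at most $|\mathcal H|^{K(q+1)}$ times.

(ii) Fix a nested $h$ and let $\ell(z)=|\{k:z\in h_k\}|$. After $c$ acceptances, $h$ accepts a job exactly when $c<\ell(z)$. Put $\delta=\lceil\epsilon^2n\rceil$, $B=\epsilon n$ and $\ell'=\delta\lfloor\ell/\delta\rfloor$, so that $0\le\ell-\ell'\le\epsilon^2n$.

Define a *tilted* policy which, after $c'$ acceptances, accepts $(z,x)$ exactly when
$$c'<\ell'(z)-B(1-x).$$
It accepts at most $n$ jobs. Run both policies on the same realisation and follow the gap $c-c'$, which starts at zero.

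- If only the tilted policy accepts, the gap falls from some $i$ to $i-1$. Here $i>B(1-x)$, so $i\ge1$ and $x>1-i/B$.
- If only $h$ accepts, the gap rises from some $i-1$ to $i$. Here $i\le\epsilon^2n+B(1-x)$, so $i\le2\epsilon n$ and $x\le1-i/B+\epsilon$.

Pair each fall from $i$ with the most recent rise to $i$. There are at most $n$ pairs, and each costs the tilted policy at most $\epsilon$. At most $2\epsilon n$ rises are unpaired, and each costs at most one. The tilted policy thus earns at least $R_\omega(h)-3\epsilon n$ on every realisation.

Since $\ell'(z)=\delta\,|\{i:z\in h_{i\delta}\}|$, a tilted policy is specified by $\lfloor n/\delta\rfloor\le\epsilon^{-2}$ rules. Enumerate all such tuples and return the one with the largest training reward. By Hoeffding's maximal inequality, the expected estimation loss is at most $n\sqrt{\epsilon^{-2}\ln|\mathcal H|/(2M)}\le\epsilon n$. ∎
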